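\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ov}{\operatorname{Ov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}

\title{Beyond Homophily: A Sharp Law for Bias Enhancement\\ in Graph Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregation in graph neural networks can make a sensitive attribute easier to infer. Jiang et al.\ gave a sufficient condition under which it increases an upper bound on the mutual information, computed for a Gaussian approximation from features with a common covariance. We determine the mutual information itself, to leading order as the degree grows. The resulting condition for bias enhancement is asymptotically necessary and sufficient. Our formula involves one explicit $2\times2$ matrix, and it covers every normalization $D^{-a}\hat AD^{-b}$, unequal group sizes, unequal covariances and growing dimension. For strong features we also determine the large deviation exponent of GCN and mean aggregation. For the mutual information, the earlier condition turns out to be neither necessary nor sufficient. Aggregation can reveal the sensitive attribute from features that are independent of it, and a common translation of the features can remove the bias of a GCN layer.
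\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) represent a node by combining its features with those of its neighbors \cite{kipf}. In social networks, neighbors tend to share sensitive attributes. The combined representation may therefore disclose more about such an attribute than the original features did.

Jiang et al.\ \cite{fmp} studied this effect of topology bias in a two-group random graph with Gaussian features. Their Theorem 2 says that one aggregation step enhances bias if
\begin{equation}\label{eq:old}
\Theta:=(\nu_1-\nu_2)^2\min\{\zeta_1,\zeta_2\}>1,
\end{equation}
where $\nu_1-\nu_2$ is the factor by which the gap between the group means contracts and $\zeta_1,\zeta_2$ are the expected degrees. Bias there means an upper bound on mutual information, and growth of an upper bound does not imply growth of the information. The calculation also replaces the aggregated features, which form a mixture over random neighborhoods, by one Gaussian per group. It assumes a common input covariance and gives no converse. This leaves a basic question: \textbf{How much sensitive information does an aggregation step actually output?}

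We answer it by following the two ways in which a neighborhood depends on the sensitive attribute, namely its composition and its size. Our contributions are the following.
\begin{itemize}
\item We prove that, on a natural scale, the output bias is the product of a topology bias $\Lambda$ and an explicit transmission coefficient $\tau\in[0,1)$ (Theorem~\ref{thm:main}). The result is for the actual random operator and the actual mutual information. The degree may diverge arbitrarily slowly.
\item We find the corresponding law for strong features, where rare neighborhoods decide the outcome (Theorem~\ref{thm:strong}).
\item We show that no condition on the graph alone characterizes bias enhancement (Theorem~\ref{thm:finite}), and we identify when the output is asymptotically fair (Corollary~\ref{cor:fair}).
\end{itemize}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Frobenius and operator norms, and $\Phi$ for the standard normal distribution function. Groups are indexed by $t\in\{+1,-1\}$, abbreviated to $\pm$. Fix $c\in(0,1)$ and put $c_+=c$, $c_-=1-c$ and $v=c_+c_-$.

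\subsection{Random Graphs with Topology Bias}

We use the contextual stochastic block model \cite{csbm} as in \cite{fmp}, and single out the node whose bias is measured.

\begin{definition}[Graph and features]
Nodes $1,\dots,n$ are split into groups $V_\pm$ of sizes $c_\pm n$, and $s_j=t$ for $j\in V_t$. A target node $0$ has a random attribute $s=s_0$ with $\PP(s=t)=c_t$. Given $s$, all edges and features are independent. Nodes $i\ne j$ are joined with probability $P_{s_is_j}$, where $P_{tt}=p$ and $P_{t,-t}=q$. Node $j$ has features $X_j\sim\N(\mu_{s_j},\Sigma_{s_j})$ in $\mathbb R^d$, with $\Sigma_\pm\succ0$.
\end{definition}

In terms of the density $\rho_d$ and sensitive homophily $\epsilon_{sens}$ of \cite{fmp}, we have $p=\rho_d\epsilon_{sens}/(1-2v)$ and $q=\rho_d(1-\epsilon_{sens})/(2v)$. Set
\[
\rho=\frac{p+q}{2},\qquad \zeta=n\rho,\qquad \Lambda=\frac{n(p-q)^2}{\rho(1-\rho)},\qquad \kappa_t=\frac{c_tp+c_{-t}q}{\rho}.
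\]
A node of group $t$ has expected degree $\kappa_t\zeta+O(1)$, and $2\min_t c_t\le\kappa_\pm\le2$. We call $\Lambda$ the \emph{topology bias}. All asymptotic statements assume that $\zeta\to\infty$ and that $\rho$ is bounded away from $1$. The parameters $p,q,d,\mu_\pm,\Sigma_\pm$ may depend on $n$.

\subsection{Normalized Aggregation}

Let $\hat A$ be the adjacency matrix with self-loops, with degrees $d_j$ and degree matrix $D$. For fixed real $a,b$, define
\[
\tilde A=D^{-a}\hat AD^{-b},\qquad \tilde X_0=\sum_j\tilde A_{0j}X_j .
\]
\emph{GCN aggregation} is $a=b=\frac12$, and \emph{mean aggregation} is $a=1$, $b=0$. An invertible linear map of the features commutes with aggregation and preserves mutual information. We therefore assume, without loss of generality, that $c_+\Sigma_++c_-\Sigma_-=I$. Put
\[
\delta=\mu_+-\mu_-,\qquad \bar\mu=c_+\mu_++c_-\mu_-,\qquad L=|\mu_+|^2+|\mu_-|^2+d/\zeta .
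\]

\subsection{A Scale for Mutual Information}

Mutual information saturates at the entropy $H(s)$, so we reparametrize it. For $Z\sim\N(0,1)$ independent of $s$, the function $\mathcal I(g)=I(s;\sqrt g\,s/2+Z)$ is an increasing bijection from $[0,\infty)$ to $[0,H(s))$.

\begin{definition}[Bias]
The bias of a representation $Y$ is $\Gamma(Y)=\mathcal I^{-1}(I(s;Y))$. The input and output biases are $\gamma=\Gamma(X_0)$ and $\tilde\gamma=\Gamma(\tilde X_0)$.
\end{definition}

Thus $I(s;\tilde X_0)>I(s;X_0)$ exactly when $\tilde\gamma>\gamma$. If $\Sigma_+=\Sigma_-$, then $\gamma=|\delta|^2$.

\section{Topology and Normalization Determine the Bias}

Condition \eqref{eq:old} involves only the graph. We first observe that a criterion for the mutual information must also involve the features.

\begin{theorem}\label{thm:finite}
Fix $n$, $d$ and $p,q\in(0,1)$, and let $\Sigma_\pm=I$.
\begin{enumerate}
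\item[(i)] For every $a,b$, we have $\tilde\gamma<\gamma$ once $|\delta|$ is large enough.
\item[(ii)] For mean aggregation with $c\neq\frac12$ and $p\ne q$, we have $\tilde\gamma>\gamma$ once $|\delta|$ is small enough.
\end{enumerate}
\end{theorem}

To locate the boundary, give pairs consisting of a vector and a symmetric matrix the inner product
\[
\langle(m,S),(m',S')\rangle=m^\top m'+\tfrac12\tr(SS'),
\]
with norm $\|\cdot\|$. This is the Fisher metric of the Gaussian family at covariance $I$.

\begin{definition}[Transmission coefficient]
The \emph{composition direction} and the \emph{degree direction} are
\[
\Psi_1=\sqrt{(1-\rho)v}\,\Big(\delta,\ \frac{\Sigma_+-\Sigma_-}{\sqrt\zeta}\Big),\qquad
\Psi_2=\sqrt{1-\rho}\,\Big((1-a)\bar\mu,\ \frac{(1-2a)I}{\sqrt\zeta}\Big).
\]
Let $F_{ij}=\langle\Psi_i,\Psi_j\rangle$, and let $\mathbf e=(2\sqrt v,\,2c-1)^\top$, which is a unit vector. The transmission coefficient is
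\[
\tau=\mathbf e^\top F(I+F)^{-1}\mathbf e\in[0,1).
\]
\end{definition}

\begin{theorem}[Bias law]\label{thm:main}
Suppose that $(1+\Lambda)(1+L)=o(\zeta)$. Then, for every $a,b$,
\[
\tilde\gamma=\Lambda\tau+o(1+\Lambda).
\]
In particular, if $\gamma$ and $\tau$ are bounded away from $0$, then for all large $n$
\[
I(s;\tilde X_0)>I(s;X_0)\ \text{ if }\ \liminf\frac{\Lambda\tau}{\gamma}>1,\qquad
I(s;\tilde X_0)<I(s;X_0)\ \text{ if }\ \limsup\frac{\Lambda\tau}{\gamma}<1 .
\]
If $\Lambda=O(1)$, the largest demographic parity gap of any binary classifier applied to $\tilde X_0$ is $2\Phi(\sqrt{\Lambda\tau}/2)-1+o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The lower bound uses one linear-plus-quadratic test statistic. The upper bound gives the observer the neighbor counts, shifted by an amount that depends on $s$. For the right shift this side information is asymptotically worthless, yet it makes the likelihood ratio computable.

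When the features do not vary with $n$, the two standard operators need no restriction on homophily.

\begin{corollary}\label{cor:fixed}
Fix $d,\mu_\pm,\Sigma_\pm$. Consider mean aggregation with $\mu_+\ne\mu_-$, or GCN aggregation with $\mu_+$ not a positive multiple of $\mu_-$. Then, for arbitrary $p$ and $q$,
\[
I(s;\tilde X_0)=\mathcal I(\Lambda\tau)+o(1),
\]
and the enhancement criterion of Theorem~\ref{thm:main} holds.
\end{corollary}

We draw several observations from Theorem~\ref{thm:main}. To shorten the formulas we take $\rho\to0$ and omit $o(1)$ terms. The quantity in \eqref{eq:old} is then $\Theta=4v^2\Lambda+o(1+\Lambda)$; see Appendix~\ref{app:cor}. In the first three items, $\Sigma_\pm=I$.

\begin{itemize}
\item \textbf{Condition \eqref{eq:old} is the weak-feature, low-dimensional limit for mean aggregation.} For $a=1$,
\[
\tau=\frac{4v^2\gamma}{1+v\gamma}+(2c-1)^2\frac{d}{d+2\zeta}.
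\]
With fixed features the threshold is $\Theta=1+v\gamma$. When the groups are unequal and $d$ is comparable to the degree, the second term lowers it, because the spread of the coordinates of $\tilde X_0$ reveals $d_0$.

\item \textbf{For GCN aggregation, \eqref{eq:old} is neither sufficient nor necessary.} For $a=\frac12$,
\[
\tau=\psi^\top\big(I+v\delta\delta^\top+\tfrac14\bar\mu\bar\mu^\top\big)^{-1}\psi,\qquad \psi=2v\delta+(c-\tfrac12)\bar\mu .
\]
For $c=\frac12$ and the means $(0,1)$ and $(1,0)$ simulated in \cite{fmp}, the threshold is $\Theta=\frac32$. For $c\neq\frac12$ and a fixed nonzero $\bar\mu\perp\delta$, the threshold tends to $0$ with $\gamma$.

\item \textbf{Aggregation creates bias from unbiased features.} If $\delta=0$, then $\gamma=0$, but
\[
\tau=(2c-1)^2\frac{r}{1+r},\qquad r=(1-a)^2|\bar\mu|^2+(1-2a)^2\frac{d}{2\zeta}.
\]
Mean aggregation removes the first term of $r$ and GCN aggregation removes the second. No exponent $a$ removes both. If $c\ne\frac12$, $r$ is bounded away from $0$ and $\Lambda\to\infty$, then $s$ can be recovered from $\tilde X_0$ with probability tending to one.

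\item \textbf{A covariance gap is transmitted only in high dimension.} For $a=c=\frac12$ and $\mu_\pm=0$, we get $\tau=r/(1+r)$ with $r=\|\Sigma_+-\Sigma_-\|_F^2/(8\zeta)$. For bounded $\Lambda$ and $d=o(\zeta)$, this kind of input bias is erased.

\item \textbf{Normalizing by the neighbors' degrees has no leading-order effect.} The exponent $b$ does not appear in $\tau$.
\end{itemize}

Theorem~\ref{thm:main} does not reach features strong enough to compete with a fixed level of homophily. For that regime, consider a neighborhood with $\zeta x_t$ nodes from group $t$. The expectation of $x=(x_+,x_-)$ given $s$ is $x^s$, where $x^s_t=c_tP_{st}/\rho$. The large deviation cost of $x\in\mathbb R^2_{\ge0}$ is
\[
J_s(x)=\zeta\sum_t\Big(x_t\ln\frac{x_t}{x^s_t}-x_t+x^s_t\Big).
\]

\begin{theorem}[Strong features]\label{thm:strong}
Fix $d$, $\Sigma_\pm$ and $\mu^\circ_+\ne\mu^\circ_-$, and let $\mu_\pm=\beta\mu^\circ_\pm$ with $\beta\to\infty$. Suppose that $\rho\to0$, $p\asymp q$ and $(\Lambda+\beta^2)/\ln\zeta\to\infty$. For GCN or mean aggregation, put
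\[
\phi(x)=(x_++x_-)^{-a}\sum_t\kappa_t^{-b}x_t\mu^\circ_t,\qquad
E_\star=\inf_{\phi(x)=\phi(x')}\max\{J_+(x),J_-(x')\},
\]
where $x,x'$ range over $\mathbb R^2_{\ge0}\setminus\{0\}$. Assume that
\begin{equation}\label{eq:iso}
\limsup\frac{E_\star}{\zeta\min_t\kappa_t}<1;
\end{equation}
this always holds for mean aggregation, and always holds if $c=\frac12$. Then
\[
\tilde\gamma=8E_\star+o(\Lambda+\gamma).
\]
If the means satisfy the condition of Corollary~\ref{cor:fixed}, then $E_\star\asymp\Lambda$. In that case, for large $n$, bias is enhanced if $\liminf 8E_\star/\gamma>1$ and reduced if $\limsup 8E_\star/\gamma<1$.
\end{theorem}

The excluded range $\Lambda+\beta^2=O(\ln\zeta)$ is covered by Theorem~\ref{thm:main}. Condition \eqref{eq:iso} says that isolated nodes are exponentially rarer than ambiguous neighborhoods. For GCN aggregation with linearly independent means, $\phi$ is injective. Then $E_\star=\min_x\max_sJ_s(x)$, which is the Chernoff--Hellinger divergence of \cite{as}. So for $\gamma=O(\Lambda)$, a single GCN output discloses as much, on the exponential scale, as the sensitive attributes of all the neighbors.

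\section{When Message Passing Is Fair}

The bias law also tells us when the composition and degree effects cancel.

\begin{corollary}\label{cor:fair}
Suppose that $\Lambda\asymp1$ and $L=O(1)$. Then $I(s;\tilde X_0)\to0$ if and only if
\[
\big|2v\delta+(2c-1)(1-a)\bar\mu\big|\to0\quad\text{and}\quad
\big\|2v(\Sigma_+-\Sigma_-)+(2c-1)(1-2a)I\big\|_F^2=o(\zeta).
\]
\end{corollary}

The second condition is automatic when $d=o(\zeta)$. For GCN aggregation with $c\ne\frac12$, the first can be enforced by adding the same vector to every node's features so that $\bar\mu=-4v\delta/(2c-1)$. This translation leaves the input bias unchanged and uses no individual's attribute. After it, every classifier applied to $\tilde X_0$ has a vanishing parity gap. The choice of origin in feature space can thus decide whether a layer enhances bias or removes it. This statement concerns bounded $\Lambda$, and it makes no claim about prediction accuracy.

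\section{Related Works}

\paragraph{Bias in message passing.} The model and the question come from \cite{fmp}. Kose and Shen \cite{kose} bound the correlation between the sensitive attribute and aggregated features. Lin et al.\ \cite{bemap} relate bias amplification to unbalanced neighborhoods. Kariotakis and Konar \cite{fairprop} bound parity gaps through group means and covariances. Subramonian et al.\ \cite{subra} show that symmetric normalization induces a degree bias in link prediction. These works do not determine the mutual information.

\paragraph{Graph convolution in block models.} The gain in separability from convolution is studied in \cite{bfj,ma,wang}, with class-dependent variances in \cite{luan}, and with graph noise in \cite{vinas}. The closest calculation to our first observation is that of Choi et al.\ \cite{choi}. For two symmetric classes they sketch a second-moment formula at each depth. In our notation its threshold is $\zeta\vartheta^2=1+(1-\vartheta^2)\gamma/4$, with $\vartheta=(p-q)/(p+q)$. This agrees with our balanced, low-dimensional case as $\vartheta\to0$. It concerns a signal-to-noise ratio and contains no degree direction. Duranthon and Zdeborov\'a \cite{dz} compute the test error of a trained linear GCN in a high-dimensional limit. Baranwal \cite{depth} analyzes depth for a nonlinear rule at bounded degree. Park and Hao \cite{park} compare degree normalizations for spectral embeddings.

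\paragraph{Techniques.} Our use of scores and limiting likelihood ratios follows Le Cam's theory of local asymptotic normality \cite{vdv}. Paying for one part of a shift in a latent variable and for the rest in Gaussian noise resembles the shifted divergences of Feldman et al.\ \cite{feldman}.

\section{Conclusion}

We determined to leading order the sensitive information produced by one aggregation step, and obtained sharp thresholds for bias enhancement. Besides homophily, the answer depends on the origin of the features, their dimension and the normalization. Our results concern one layer, two groups and Gaussian features. Apart from Theorem~\ref{thm:finite}, they require the degree to diverge. We have not treated deeper networks, or GCN aggregation with strong features when \eqref{eq:iso} fails.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
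\midrule
$\PP_s,\ \E_s$ & Probability and expectation given the target's attribute\\
$G$ & The random graph\\
$K=(K_+,K_-)$ & Neighbor counts of node $0$; independent $\mathrm{Bin}(c_tn,P_{st})$ under $\PP_s$\\
$\Ov(P,P')$ & The overlap $\int\min(dP,dP')$\\
$\Ov(Y)$ & The overlap of the laws of $Y$ under $\PP_+$ and $\PP_-$\\
$W_\theta$ & The law $\N(m,S)$, and its density, for $\theta=(m,S)$\\
$\Psi y$ & $y_1\Psi_1+y_2\Psi_2$, for $y\in\mathbb R^2$\\
$R,\ \alpha$ & $\sqrt{1+\Lambda}$ and $\operatorname{sign}(p-q)\sqrt\Lambda$\\
\bottomrule
\end{tabular}
\end{center}

The letter $C$ denotes positive constants independent of $n$. The overlap $\Ov(Y)$ is the smallest sum of the two error probabilities of a test for $s$. Hence $1-\Ov(Y)$ is the largest demographic parity gap. It suffices to prove an asymptotic claim along some subsequence of any given subsequence, so we pass to subsequences freely.

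\section{Proof of Theorem~\ref{thm:finite}}

We begin with standard facts about binary experiments, which are used in all the proofs.

\begin{lemma}\label{lem:info}
Let $Y,Y'$ be observations, possibly depending on $n$.
\begin{enumerate}
\item[(a)] If the log-likelihood ratio of $Y$ converges in law to $\N(sg/2,g)$ under both $\PP_s$, then $\Gamma(Y)\to g$ and $\Ov(Y)\to2\Phi(-\sqrt g/2)$.
\item[(b)] If a function of $Y$ converges in law to $\N(sm/2,\sigma^2)$ under both $\PP_s$, with $\sigma>0$, then $\liminf\Gamma(Y)\ge m^2/\sigma^2$ and $\limsup\Ov(Y)\le2\Phi(-|m|/(2\sigma))$.
\item[(c)] If the laws of $Y$ and $Y'$ are at total variation distance $o(1)$ under both $\PP_s$, then $I(s;Y)-I(s;Y')\to0$ and $\Ov(Y)-\Ov(Y')\to0$.
\item[(d)] If $\Ov(Y)>0$, then $\Gamma(Y)=-8\ln\Ov(Y)+O\big(\ln(2-\ln\Ov(Y))\big)$, with a constant depending only on $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
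Both $H(s\mid Y)$ and $\Ov(Y)$ are expectations of bounded continuous functions of the log-likelihood ratio, which gives (a). Part (b) follows from data processing and the weak lower semicontinuity of mutual information and total variation.

Let $h$ be the binary entropy. For (c), couple $Y$ and $Y'$ given $s$ so that they agree outside an event of probability $\varepsilon=o(1)$. Conditioning on the indicator of that event gives $|H(s\mid Y)-H(s\mid Y')|\le h(\varepsilon)+\varepsilon\ln2$. The claim about overlaps is the triangle inequality.

For (d), the Bayes error $\varepsilon$ satisfies
\[
\min_tc_t\cdot\Ov(Y)\le\varepsilon\le\Ov(Y),\qquad 2\varepsilon\ln2\le H(s\mid Y)\le h(\varepsilon).
\]
Thus $\ln H(s\mid Y)=\ln\Ov(Y)+O(\ln(2-\ln\Ov(Y)))$. Apply this also to the Gaussian channel with $g=\Gamma(Y)$. That channel has the same conditional entropy, and its log-overlap is $\ln(2\Phi(-\sqrt g/2))=-g/8+O(\ln(2+g))$.
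\end{proof}

To prove (i), consider the event that the component of node $0$ is a single edge to a node of the opposite group. It has positive probability under both $\PP_s$. On this event, $\tilde X_0$ has the law $\N(2^{-a-b}(\mu_++\mu_-),\,2\cdot4^{-a-b}I)$ for either value of $s$. Hence $\Ov(\tilde X_0)$ is bounded below independently of $\mu_\pm$. By Lemma~\ref{lem:info}(d), $\tilde\gamma$ is bounded, whereas $\gamma=|\delta|^2$.

For (ii), mean aggregation commutes with translations, so take $\mu_-=0$. At $\delta=0$, the characteristic function of $\tilde X_0$ under $\PP_s$ is $y\mapsto\E_s\exp(-|y|^2/(2d_0))$, which determines the law of $d_0$. Since $\E_+d_0-\E_-d_0=n(2c-1)(p-q)\ne0$, we have $I(s;\tilde X_0)>0=I(s;X_0)$. Both sides are continuous in $\delta$ by Lemma~\ref{lem:info}(c). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first give four lemmas. They concern Gaussian laws, the neighbor counts, the neighbors' degrees, and the conditional law of the output.

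\begin{lemma}\label{lem:gauss}
Let $\theta=(m,S)$ and $\theta'=(m',S')$ be sequences, in arbitrary dimensions, with $\|S-I\|_{\op}\to0$ and $\|S'-I\|_{\op}\to0$. Put $\Delta=\|\theta-\theta'\|$ and $\ell=\ln(W_\theta/W_{\theta'})$.
\begin{enumerate}
\item[(a)] If $\Delta^2\to g<\infty$, then $\ell$ converges in law to $\N(g/2,g)$ under $W_\theta$ and to $\N(-g/2,g)$ under $W_{\theta'}$. If $g=0$, the total variation distance tends to $0$.
\item[(b)] For each $\eta\in(0,1)$ there is $C_\eta$ such that $\Ov(W_\theta,W_{\theta'})\ge\exp(-(\frac18+\eta)\Delta^2-C_\eta)$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $S_\lambda=(1-\lambda)S+\lambda S'$, Gaussian integration gives
\begin{equation}\label{eq:renyi}
-\ln\int W_\theta^\lambda W_{\theta'}^{1-\lambda}
=\frac{\lambda(1-\lambda)}2(m-m')^\top S_\lambda^{-1}(m-m')
+\frac12\ln\frac{\det S_\lambda}{(\det S)^{1-\lambda}(\det S')^{\lambda}} .
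\end{equation}
For $\lambda\in[-1,2]$, the second derivative of $\ln\det S_\lambda$ is
\[
-\|S_\lambda^{-1/2}(S'-S)S_\lambda^{-1/2}\|_F^2=-(1+o(1))\|S-S'\|_F^2 .
\]
By the remainder formula for linear interpolation, \eqref{eq:renyi} equals $(1+o(1))\lambda(1-\lambda)\Delta^2/2$ on that interval. Convergence of moment generating functions proves (a).

For (b), let $\E^*$ refer to the density proportional to $\sqrt{W_\theta W_{\theta'}}$. Then $\ln\E^*e^{\pm\eta\ell}=\eta^2\Delta^2/2+o(\Delta^2)$, so $\E^*|\ell|\le\eta\Delta^2+\eta^{-1}\ln2$ for large $n$. The overlap equals $\E^*e^{-|\ell|/2}\cdot\int\sqrt{W_\theta W_{\theta'}}$, and Jensen's inequality finishes the proof.
\end{proof}

Define the standardized composition and degree of a count vector $k$ by
\[
\xi(k)=\frac1{\sqrt{\zeta(1-\rho)}}\Big(\frac{c_-k_+-c_+k_-}{\sqrt v},\ k_++k_--\zeta\Big),
\]
and write $\xi=\xi(K)$. Then $\E_s\xi=s\alpha\mathbf e/2$, and
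\begin{equation}\label{eq:inverse}
K_t/\zeta=c_t+\sqrt{(1-\rho)/\zeta}\,\big(t\sqrt v\,\xi_1+c_t\xi_2\big).
\end{equation}

\begin{lemma}\label{lem:counts}
If $R^2=o(\zeta)$, then uniformly for $|y|=O(R)$ and for $k\in\mathbb Z^2$ with $|\xi(k)|=O(R)$,
\begin{align}
\ln\E_se^{y\cdot\xi}&=\tfrac12s\alpha\,y\cdot\mathbf e+\tfrac12|y|^2+o(R^2),\label{eq:mgf}\\
\PP_s(K=k)&=\frac{\exp\big(-\frac12|\xi(k)-s\alpha\mathbf e/2|^2+o(R^2)\big)}{2\pi\zeta(1-\rho)\sqrt v}.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
The vector $\xi$ is an orthogonal image of the vector with independent coordinates $(K_t-c_t\zeta)/\sqrt{c_t\zeta(1-\rho)}$. Their variances are $1+O(R/\sqrt\zeta)$. For \eqref{eq:mgf}, expand the binomial cumulant generating function to second order. For \eqref{eq:local}, apply Stirling's formula and expand the binomial relative entropy to second order. In both cases the error in the exponent is $O(R^3/\sqrt\zeta)=o(R^2)$.
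\end{proof}

From now on let $Y=\zeta^{a+b-1/2}\tilde X_0$, which has the same bias as $\tilde X_0$. For $r=1,2$, set
\[
U^{(r)}_t=\frac1\zeta\sum_{j:\,s_j=t}\big(\zeta^{a+b}\tilde A_{0j}\big)^r,\qquad
g^{(r)}_t(x)=x_t(x_++x_-)^{-ra}\kappa_t^{-rb}.
\]
Given $(s,G)$, the law of $Y$ is exactly $W_\theta$, where
\begin{equation}\label{eq:theta}
\theta=(m,S)=\Big(\sqrt\zeta\sum_tU^{(1)}_t\mu_t,\ \sum_tU^{(2)}_t\Sigma_t\Big).
\end{equation}
Put $\err=\max_{r,t}|U_t^{(r)}-g_t^{(r)}(K/\zeta)|$. The next lemma places no restriction on $\Lambda$.

\begin{lemma}\label{lem:deg}
Fix $Q>1$. Condition on $s$ and on $K=k$, where $\zeta/Q\le k_++k_-\le Q\zeta$. The following hold uniformly in $k$ for large $n$.
\begin{enumerate}
\item[(a)] For $1\le y\le\zeta/C$, we have $\err\le Cy/\zeta$ with probability at least $1-Ce^{-y}$.
\item[(b)] Let $0\le b\le\frac12$ and $\eta>0$. With probability at least $1-e^{-\zeta}$, we have $|U_t^{(1)}-g_t^{(1)}(k/\zeta)|\le\eta$ and $U_t^{(2)}\le C_\eta$ for both $t$.
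\end{enumerate}
\end{lemma}

\begin{proof}
Condition also on the set $N\subseteq\{1,\dots,n\}$ of neighbors of $0$. For $j\in N$ let $Z_j=d_j-\E d_j$, where $\E d_j=\kappa_{s_j}\zeta+O(1)$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP(|Z_j|>u)\le2e^{-u^2/(C\zeta)}\qquad(0\le u\le\zeta).
\end{equation}

(a) Let $u_0=\zeta\min_t\kappa_t/2$. Outside an event of probability $C\zeta e^{-\zeta/C}$, all $|Z_j|$ are at most $u_0$. Taylor expansion of $(d_j/\zeta)^{-rb}$ then gives
\[
\zeta\cdot\err\le C\Big(1+\frac1\zeta\sum_t\Big|\sum_{j\in N\cap V_t}Z_j\Big|+\frac1{\zeta^2}\sum_{j\in N}Z_j^2\Big).
\]
The term $1$ covers the self-loop and the $O(1)$ errors in $\E d_j$.

Each linear sum is a combination of independent centered edge indicators, with coefficients at most $2$ and total variance $O(\zeta^2)$. By Bernstein's inequality, it exceeds $Cy\zeta$ in absolute value with probability at most $2e^{-y}$.

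For the quadratic sum, \eqref{eq:bern} implies $\E\exp\big(Z_j^2\mathbf 1_{|Z_j|\le u_0}/(C\zeta)\big)\le2$. By convexity, this remains true when the exponent is averaged over $j\in N$; independence is not needed. Markov's inequality bounds the truncated quadratic sum by $Cy\zeta^2$ outside an event of probability $2e^{-y}$.

(b) Fix a small $\eta'>0$ and call $j\in N$ bad if $|Z_j|>\eta'\zeta$. Take any $l$ neighbors, with $l$ constant. Omitting the edges among them changes each $Z_j$ by at most $l$ and makes these variables independent. So the probability that at least $l$ neighbors are bad is at most $(2Q\zeta e^{-\eta'^2\zeta/C})^l$. This is below $e^{-\zeta}$ for a suitable $l=l(\eta')$.

Since $d_j\ge1$, a bad node contributes at most $C\zeta^{rb-1}$ to $U_t^{(r)}$. This is $o(1)$ for $r=1$ and $O(1)$ for $r=2$. When fewer than $l$ nodes are bad, the others contribute $g_t^{(r)}(k/\zeta)+O(\eta')+o(1)$.
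\end{proof}

Let $\theta_0=(m_0,S_0)$ be \eqref{eq:theta} with $g_t^{(r)}(c_+,c_-)$ in place of $U_t^{(r)}$. It does not depend on $s$.

\begin{lemma}\label{lem:lin}
Assume $R^2(1+L)=o(\zeta)$, and let $\mathcal E_M=\{|\xi|\le MR,\ \err\le MR^2/\zeta\}$. For every sufficiently large fixed $M$ and all large $n$, we have $\PP_s(\mathcal E_M^c)\le Ce^{-MR^2/C}$, with $C$ independent of $M$. Uniformly on $\mathcal E_M$,
\[
\|\theta-\theta_0-\Psi\xi\|=o(R),\qquad \|S-I\|_{\op}+\|S_0-I\|_{\op}=o(1).
\]
\end{lemma}

\begin{proof}
The probability bound follows from \eqref{eq:mgf}, with $y=(\pm R,0)$ and $y=(0,\pm R)$, and from Lemma~\ref{lem:deg}(a) with $Q=2$.

Since $\kappa_t=1+O(R/\sqrt\zeta)$, Taylor expansion and \eqref{eq:inverse} give, on $\mathcal E_M$,
\[
U_t^{(r)}-g_t^{(r)}(c_+,c_-)=\sqrt{(1-\rho)/\zeta}\,\big(t\sqrt v\,\xi_1+(1-ra)c_t\xi_2\big)+O(R^2/\zeta).
\]
Substituting the main term in \eqref{eq:theta} yields exactly $\Psi\xi$. Because $\Sigma_t\preceq I/c_t$, changing the four coefficients in \eqref{eq:theta} by at most $\varepsilon$ moves $\theta$ by $O(\varepsilon\sqrt{\zeta L})$. The remainder therefore contributes $O(R^2\sqrt{L/\zeta})=o(R)$. The last claim holds because $U_t^{(2)}$ and $g_t^{(2)}(c_+,c_-)$ both equal $c_t+o(1)$.
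\end{proof}

We now prove the theorem. Both bounds use the vector $z=(I+F)^{-1}\mathbf e$. It satisfies
\begin{equation}\label{eq:z}
|z|\le1,\qquad \mathbf e-z=Fz,\qquad |Fz|^2+\|\Psi z\|^2=\mathbf e\cdot Fz=\tau<1 .
\end{equation}
We may assume that $z$, $\|\Psi z\|$ and $\tau$ converge, and that either $\alpha$ converges to a finite limit or $\Lambda\to\infty$. In limit laws, these symbols denote their limits.

\subsection{Lower Bound}

Write $\Psi z=(m_z,S_z)$, and note that $\|S_z\|_{\op}=O(\zeta^{-1/2})$. Let $\Pi$ be the orthogonal projection onto $\{\mu_+,\mu_-\}^\perp$, and put $B=\Pi S_z\Pi$. The matrix $S_z-B$ has rank at most $4$, so its nuclear and Frobenius norms are $O(\zeta^{-1/2})$. Define
\[
T=m_z^\top(Y-m_0)+\tfrac12\big(Y^\top BY-\tr(BS_0)\big).
\]

Condition on $(s,G)$ in $\mathcal E_M$, and write $Y=m+S^{1/2}Z$ with $Z$ standard normal. Since $Bm=0$, the conditional mean of $T$ is
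\[
m_z^\top(m-m_0)+\tfrac12\tr\big(B(S-S_0)\big)=\langle\Psi z,\theta-\theta_0\rangle+o(1)=Fz\cdot\xi+o(R).
\]
The last step uses Lemma~\ref{lem:lin} and $\|\Psi z\|\le1$.

With $B'=S^{1/2}BS^{1/2}$, the centered part of $T$ is $m_z^\top S^{1/2}Z+\frac12(Z^\top B'Z-\tr B')$. Its cumulant generating function is
\[
\tfrac12\lambda^2m_z^\top S^{1/2}(I-\lambda B')^{-1}S^{1/2}m_z-\tfrac12\big(\ln\det(I-\lambda B')+\lambda\tr B'\big).
\]
For $|\lambda|=O(R)$ we have $\|\lambda B'\|_{\op}=o(1)$, so this equals $\frac12\lambda^2(1+o(1))(|m_z|^2+\frac12\|B\|_F^2)$. Hence, uniformly on $\mathcal E_M$,
\begin{equation}\label{eq:T}
\ln\E[e^{\lambda T}\mid s,G]=\lambda Fz\cdot\xi+\tfrac12\lambda^2\|\Psi z\|^2+o(R^2).
\end{equation}

\paragraph{Bounded $\Lambda$.} By \eqref{eq:mgf}, $\xi$ converges in law to $\N(s\alpha\mathbf e/2,I)$. By \eqref{eq:T}, the conditional law of $T-Fz\cdot\xi$ converges to $\N(0,\|\Psi z\|^2)$, uniformly on $\mathcal E_M$. Letting $M\to\infty$ and using \eqref{eq:z}, we find that $T$ converges in law to $\N(s\alpha\tau/2,\tau)$. Lemma~\ref{lem:info}(b) gives
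\[
\tilde\gamma\ge\Lambda\tau-o(1),\qquad \Ov(Y)\le2\Phi(-\sqrt{\Lambda\tau}/2)+o(1).
\]
If $\tau\to0$, both inequalities are trivial.

\paragraph{Diverging $\Lambda$.} Choose $M$ so that $\PP_s(\mathcal E_M^c)\le Ce^{-\Lambda}$, and take $\lambda=-s\alpha/2$. By \eqref{eq:T}, \eqref{eq:mgf} and \eqref{eq:z},
\[
\PP_s(s\alpha T\le0)\le Ce^{-\Lambda}+\E_s\big[e^{\lambda T}\mathbf 1_{\mathcal E_M}\big]
\le Ce^{-\Lambda}+\exp\Big(-\frac{\Lambda\tau}4+\frac{\Lambda\tau}8+o(\Lambda)\Big).
\]
Thus $\Ov(Y)\le\exp(-\Lambda\tau/8+o(\Lambda))$, and Lemma~\ref{lem:info}(d) gives $\tilde\gamma\ge\Lambda\tau-o(\Lambda)$.

\subsection{Upper Bound}

Choose $k^*\in\mathbb Z^2$ such that adding $k^*$ to $k$ adds $\alpha z/2+O(\zeta^{-1/2})$ to $\xi(k)$. The side information is
\[
\Omega=K-sk^* .
\]
By \eqref{eq:local} and \eqref{eq:z}, uniformly for $|\xi(\omega)|=O(1)$,
\begin{equation}\label{eq:omega}
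\PP_s(\Omega=\omega)=\frac{\exp\big(-\frac12|\xi(\omega)-s\alpha Fz/2|^2+o(R^2)\big)}{2\pi\zeta(1-\rho)\sqrt v}.
\end{equation}
Since $\|\Psi_i\|=O(\sqrt L)$, the rounding in $k^*$ changes $\Psi\xi$ by $O(\sqrt{L/\zeta})=o(1)$. Lemma~\ref{lem:lin} therefore gives, on $\mathcal E_M$,
\begin{equation}\label{eq:ideal}
\|\theta-\theta_s(\Omega)\|=o(R),\qquad\text{where }\ \theta_s(\omega)=\theta_0+\Psi\xi(\omega)+\tfrac12s\alpha\Psi z .
\end{equation}
Note that $\|\theta_+(\omega)-\theta_-(\omega)\|^2=\Lambda\|\Psi z\|^2$ for every $\omega$. For $|\xi(\omega)|=O(R)$, both covariances are $I+o(1)$ in operator norm.

\paragraph{Bounded $\Lambda$.} Given $(s,\Omega)$, draw $Y'$ from $W_{\theta_s(\Omega)}$. If that covariance is not positive definite, which has probability $o(1)$, use $\N(0,I)$ instead. By \eqref{eq:ideal} and Lemma~\ref{lem:gauss}(a), and after letting $M\to\infty$, the laws of $(\Omega,Y)$ and $(\Omega,Y')$ are at total variation distance $o(1)$ under both $\PP_s$.

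The log-likelihood ratio of $(\Omega,Y')$ is a sum of two terms. By \eqref{eq:omega}, the term from $\Omega$ is $\alpha Fz\cdot\xi(\Omega)+o_{\PP}(1)$, and $\xi(\Omega)$ converges in law to $\N(s\alpha Fz/2,I)$. By Lemma~\ref{lem:gauss}(a), the conditional law of the term from $Y'$ converges to
\[
\N\big(s\Lambda\|\Psi z\|^2/2,\ \Lambda\|\Psi z\|^2\big),
\]
uniformly for bounded $\xi(\Omega)$. By \eqref{eq:z}, the sum converges in law to $\N(s\Lambda\tau/2,\Lambda\tau)$. Parts (a) and (c) of Lemma~\ref{lem:info} now give
\[
\tilde\gamma\le\Gamma\big((\Omega,Y)\big)=\Lambda\tau+o(1),\qquad
\Ov(Y)\ge\Ov\big((\Omega,Y)\big)=2\Phi(-\sqrt{\Lambda\tau}/2)+o(1).
\]

\paragraph{Diverging $\Lambda$.} There are at least $\zeta/C$ lattice points $\omega$ with $|\xi(\omega)|\le1$. For each of them and a large fixed $M$, Lemma~\ref{lem:deg}(a) gives $\PP_s(\mathcal E_M\mid\Omega=\omega)\ge\frac12$. By \eqref{eq:omega}, for both values of $s$,
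\[
\PP_s(\Omega=\omega,\ \mathcal E_M)\ge\zeta^{-1}\exp\big(-\Lambda|Fz|^2/8-o(\Lambda)\big).
\]
Conditionally on this event, the two laws of $Y$ are Gaussian mixtures. By \eqref{eq:ideal} and Lemma~\ref{lem:gauss}(b), each component of one has overlap at least $\exp(-\Lambda\|\Psi z\|^2/8-o(\Lambda))$ with each component of the other. Overlap is jointly concave, so the mixtures satisfy the same bound. It is also superadditive on pairs of measures. Summing over $\omega$ and using \eqref{eq:z} yields
\[
\Ov(Y)\ge\exp(-\Lambda\tau/8-o(\Lambda)).
\]
Lemma~\ref{lem:info}(d) gives $\tilde\gamma\le\Lambda\tau+o(\Lambda)$.

\medskip
The two bounds prove the formulas for $\tilde\gamma$ and for the parity gap. If $\tau$ and $\gamma$ are bounded away from $0$, then $\tilde\gamma/\gamma=(1+o(1))\Lambda\tau/\gamma+o(1)$, which is the criterion. \qed

\section{Proofs of Corollaries~\ref{cor:fixed} and \ref{cor:fair}}\label{app:cor}

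In both corollaries $F$ is bounded, so $\tau\asymp\mathbf e^\top F\mathbf e=\|\Psi\mathbf e\|^2$. Moreover,
\[
\frac{\Psi\mathbf e}{\sqrt{1-\rho}}=\Big(2v\delta+(2c-1)(1-a)\bar\mu,\ \frac{2v(\Sigma_+-\Sigma_-)+(2c-1)(1-2a)I}{\sqrt\zeta}\Big).
\]
Together with Theorem~\ref{thm:main}, this proves Corollary~\ref{cor:fair}.

For Corollary~\ref{cor:fixed}, the vector component above equals $2v\delta$ for mean aggregation, and $c_+(c_-+\frac12)\mu_+-c_-(c_++\frac12)\mu_-$ for GCN aggregation. It is nonzero by hypothesis, so $\tau\asymp1$. If $\Lambda=o(\zeta)$, Theorem~\ref{thm:main} applies. Along a subsequence, either $\tilde\gamma=\Lambda\tau+o(1)$ or both quantities diverge, and the claim follows.

Since $\Lambda=O(\zeta)$ always, it remains to treat $\Lambda\asymp\zeta$. By the law of large numbers, \eqref{eq:theta} and Lemma~\ref{lem:deg}(a), we have $Y/\sqrt\zeta-\sum_tg_t^{(1)}(x^s)\mu_t\to0$ in $\PP_s$-probability. The two centers differ by $w_+\mu_+-w_-\mu_-$, where
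\[
w_t=\frac{v(p^2-q^2)}{\rho^2\kappa_+\kappa_-}\quad\text{(mean)},\qquad
w_t=\frac{c_t}{\rho\sqrt{\kappa_t}}\Big(\frac p{\sqrt{\kappa_t}}-\frac q{\sqrt{\kappa_{-t}}}\Big)\quad\text{(GCN)}.
\]
In both cases $w_t$ has the sign of $p-q$ and $|w_t|\asymp|p-q|/\rho$. For GCN aggregation this follows from
\[
\rho\,(p^2\kappa_{-t}-q^2\kappa_t)=c_{-t}(p^3-q^3)+c_tpq(p-q).
\]
Under the hypothesis on the means we therefore have, for all $p$ and $q$,
\begin{equation}\label{eq:gap}
|w_+\mu_+-w_-\mu_-|\asymp|p-q|/\rho\asymp\sqrt{\Lambda/\zeta}.
\end{equation}
When $\Lambda\asymp\zeta$ the centers stay apart, so $s$ can be recovered with vanishing error. Both $I(s;\tilde X_0)$ and $\mathcal I(\Lambda\tau)$ then tend to $H(s)$. The criterion follows because $\gamma>0$ is fixed. \qed

\paragraph{On the quantity $\Theta$.} With the definitions in the proof of \cite[Theorem 2]{fmp}, $\nu_1-\nu_2$ equals the mean-aggregation coefficient $w_t$ up to $O(1/\zeta)$, and $\zeta_1,\zeta_2$ equal $\kappa_\mp\zeta+O(1)$. For $\Lambda=o(\zeta)$ this gives $\Theta=4v^2(1-\rho)\Lambda+o(1+\Lambda)$.

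\section{Proof of Theorem~\ref{thm:strong}}

Here $\phi(x)=\sum_tg_t^{(1)}(x)\mu_t^\circ$ and $x^s_t\asymp1$. Taking $x=x'=x^-$ shows that $E_\star=O(\Lambda)$. We use the standard inequalities
\begin{equation}\label{eq:bc}
\tfrac12\Big(\int\sqrt{dP\,dP'}\Big)^2\le\Ov(P,P')\le\int\sqrt{dP\,dP'} .
\end{equation}
Formula \eqref{eq:renyi} at $\lambda=\frac12$ holds for all positive definite covariances. Together with \eqref{eq:bc} and Lemma~\ref{lem:info}(d), it gives $\gamma\asymp\beta^2$.

For $k=O(\zeta)$, Stirling's formula gives
\begin{equation}\label{eq:ld}
-\ln\PP_s(K=k)=(1+O(\rho))J_s(k/\zeta)+O(\ln\zeta).
\end{equation}
Indeed, the binomial and Poisson rate functions both vanish to first order at the mean, and their second derivatives in $k_t$ are $1/k_t+1/(c_tn-k_t)$ and $1/k_t$.

We have $J_s(0)=\kappa_s\zeta$, and the functions $J_s/\zeta$ are equicontinuous on compact sets and uniformly coercive. By \eqref{eq:iso}, there is a fixed $Q$ such that both sets $\{J_s\le E_\star+1\}$ lie in $\{2/Q\le x_++x_-\le Q/2\}$. Also $E_\star\le\zeta$ for large $n$, since $\kappa_++\kappa_-=2$. We enlarge $Q$ so that $\PP_s(K_++K_->Q\zeta)\le e^{-\zeta}$.

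\paragraph{Upper bound.} Choose $x,x'$ with $\phi(x)=\phi(x')$ and $J_+(x),J_-(x')\le E_\star+1$. Round $\zeta x$ and $\zeta x'$ to lattice points $k$ and $k'$. This changes the costs by $O(\ln\zeta)$.

Condition on $K=k$ under $\PP_+$ and on $K=k'$ under $\PP_-$. By Lemma~\ref{lem:deg}(a), in each case $\err=O(1/\zeta)$ with probability at least $\frac12$. On these events, the Gaussians \eqref{eq:theta} have means within $O(\beta/\sqrt\zeta)$ of each other and covariances between $I/C$ and $CI$. Since $d$ is fixed, \eqref{eq:renyi} and \eqref{eq:bc} bound their overlap below by $\exp(-C-C\beta^2/\zeta)$. By concavity of overlap and \eqref{eq:ld},
\[
-\ln\Ov(Y)\le E_\star+o(\Lambda)+O(\ln\zeta+\beta^2/\zeta)=E_\star+o(\Lambda+\beta^2).
\]

\paragraph{Lower bound.} If $\Lambda=O(\ln\zeta)$, then $E_\star=o(\beta^2)$ and there is nothing to prove. So assume $\Lambda/\ln\zeta\to\infty$. Put $\varepsilon=\sqrt{\Lambda/\zeta}$, and assume that either $\varepsilon\to0$ or $\varepsilon\asymp1$. Fix $\eta>0$. We show that $-\ln\Ov(Y)\ge E_\star-\eta\Lambda-o(\Lambda)$, for which we may assume $E_\star\ge\eta\Lambda$. Let $\mathcal A_s=\{J_s\le E_\star-\eta\Lambda\}$. We claim that, for large $n$,
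\begin{equation}\label{eq:sep}
\operatorname{dist}\big(\phi(\mathcal A_+),\phi(\mathcal A_-)\big)\ge\varepsilon/C_\eta .
\end{equation}

Otherwise, along a subsequence, there are $x\in\mathcal A_+$ and $x'\in\mathcal A_-$ with $|\phi(x)-\phi(x')|=o(\varepsilon)$. Hoffman's theorem \cite{hoffman} states that the distance from a point to the solution set of a fixed, feasible, finite system of linear equations and inequalities is at most a constant times the largest violation. Apply it to the point $(g^{(1)}(x),g^{(1)}(x'))$ and the system
\[
u,u'\ge0,\qquad \sum_t(u_t-u_t')\mu_t^\circ=0 .
\]
For mean aggregation, add the equations $u_++u_-=u'_++u'_-=1$. We obtain a solution $(u,u')$ within $o(\varepsilon)$ of that point. Set
\[
\bar x_t=\sqrt{\kappa_t}\,u_t\big(\sqrt{\kappa_+}\,u_++\sqrt{\kappa_-}\,u_-\big)\quad\text{(GCN)},\qquad
\bar x_t=(x_++x_-)u_t\quad\text{(mean)},
\]
and define $\bar x'$ in the same way. These maps are Lipschitz on bounded sets, send $g^{(1)}(x)$ to $x$, and satisfy $g^{(1)}(\bar x)=u$. Hence $\phi(\bar x)=\phi(\bar x')$, and $\bar x,\bar x'$ are nonzero and within $o(\varepsilon)$ of $x,x'$.

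This move changes the costs by $o(\Lambda)$. If $\varepsilon\asymp1$, that follows from equicontinuity. If $\varepsilon\to0$, the points lie within $O(\varepsilon)$ of the corresponding $x^s$, where $|\nabla J_s|=O(\zeta\varepsilon)$. Both costs thus remain below $E_\star$, contradicting its definition. This proves \eqref{eq:sep}.

Now estimate $s$ by choosing the set $\phi(\mathcal A_s)$ nearest to $Y/(\beta\sqrt\zeta)$. Fix $\eta'>0$ small enough relative to $1/C_\eta$. By \eqref{eq:sep}, an error under $\PP_s$ requires one of three events.
\begin{enumerate}
\item $K/\zeta\notin\mathcal A_s$. Summing \eqref{eq:ld} over $O(\zeta^2)$ points and adding the tail $e^{-\zeta}$ bounds its probability by $\exp(-E_\star+\eta\Lambda+o(\Lambda))$.
\item $K/\zeta\in\mathcal A_s$, but for some $t$ either $|U_t^{(1)}-g_t^{(1)}(K/\zeta)|>\eta'\varepsilon$ or $U_t^{(2)}$ exceeds a large constant. This has probability at most $Ce^{-E_\star}$. If $\varepsilon\to0$, use Lemma~\ref{lem:deg}(a) with $y=E_\star$, which gives $\err=O(\varepsilon^2)$. If $\varepsilon\asymp1$, use Lemma~\ref{lem:deg}(b).
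\item Neither event above occurs, but the Gaussian noise in $Y/(\beta\sqrt\zeta)$ has norm greater than $\eta'\varepsilon$. Its covariance is $O(1/(\beta^2\zeta))$, so this has probability at most $C\exp(-\beta^2\Lambda/C)\le Ce^{-E_\star}$.
\end{enumerate}
Since $\eta$ is arbitrary, $-\ln\Ov(Y)\ge E_\star-o(\Lambda)$. The two bounds and Lemma~\ref{lem:info}(d) give $\tilde\gamma=8E_\star+o(\Lambda+\gamma)$.

\paragraph{On condition \eqref{eq:iso}.} If $c=\frac12$, then $\kappa_\pm=1$. The choice $x=x'=\frac{\sqrt{pq}}{2\rho}(1,1)$ gives $E_\star\le\zeta(1-\sqrt{pq}/\rho)$, which suffices because $p\asymp q$.

For mean aggregation, let $s$ minimize $\kappa_s$. The points $x^{-s}$ and $\eta x^{-s}$ have the same image under $\phi$. The first has cost $J_{-s}=0$, and the second has cost
\[
J_s(\eta x^{-s})=\zeta\big(\kappa_s+\kappa_{-s}\,\eta\ln\eta+O(\eta)\big).
\]
A small fixed $\eta$ gives \eqref{eq:iso}.

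\paragraph{On the order of $E_\star$.} Suppose that $E_\star=o(\Lambda)$ along a subsequence with $\Lambda>0$. Nearly optimal points $x,x'$ then lie within $o(\varepsilon)$ of $x^+,x^-$, so $|\phi(x^+)-\phi(x^-)|=o(\varepsilon)$. Under the condition of Corollary~\ref{cor:fixed}, this contradicts \eqref{eq:gap} applied to $\mu_\pm^\circ$. Hence $E_\star\asymp\Lambda$, and $\tilde\gamma/\gamma=(1+o(1))\,8E_\star/\gamma+o(1)$, which gives the criterion. \qed

\end{document}
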